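# The cost of matching rank-one relaxations for sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one relaxation $\mathtt{sdp}_r$ of Atamtürk and Gómez bounds a sparse regression problem using one matrix inequality for each set of at most $r$ indicator variables. We ask whether any other method, convex or not, can deliver equally strong bounds at a much smaller cost. For grouped coefficients the answer is negative, assuming the hardness of learning with errors: on inputs of length $L$, no algorithm matches $\mathtt{sdp}_r$ in time $L^{r^{1-\delta}}$, whereas the formulation has size $L^{O(r)}$. The gap is essentially the largest possible. On the hard instances, either a sparse model fits the data exactly, or $\mathtt{sdp}_r$ proves that every sparse model explains a vanishing fraction of the response. We also rule out polynomial-time algorithms matching the rank-one relaxation of nonnegative best subset selection. The case of ungrouped coefficients with free signs remains open.

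## 1. Introduction

Let $X\in\mathbb Q^{n\times p}$ be a model matrix whose columns are partitioned into groups $G_1,\dots,G_m$, let $y\in\mathbb Q^n$ be a response, and let $k\in\mathbb Z_+$. We study lower bounds for

$$\nu^*=\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|_2^2\quad\text{s.t.}\quad \beta_{G_g}\neq0\ \text{ for at most } k \text{ groups } g.\tag{1}$$

Singleton groups give best subset selection. Larger groups model categorical predictors and basis expansions [19]. We also study the ungrouped problem with sign constraints,

$$\nu^*_+=\min_{\beta\ge0}\ \|y-X\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{2}$$

**Rank-one relaxations.** Atamtürk and Gómez [4] describe the convex hull of a rank-one quadratic with indicators. Optimizing over decompositions of $X^\top X$ into terms with at most $r$ indicators, they obtain a relaxation $\mathtt{sdp}_r$, whose value we denote by $\nu_r$. Its first level is the optimal perspective relaxation [8]. Wei, Gómez and Küçükyavuz [18] extend the hull description to constrained indicators, which covers groups. The nonnegative case is treated in [5].

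Higher levels are substantially stronger when $X^\top X$ has low rank, but their size grows like $m^r$ [4]. This cost might be an artifact of the formulation. For instance, the exponentially many clique inequalities for the stable set problem are all implied by the compact semidefinite relaxation of Lovász. To allow for every improvement of this kind, we say that an algorithm *matches* $\nu_r$ if it returns a number $\hat\nu$ with

$$\nu_r-\tfrac13\|y\|_2^2\ \le\ \hat\nu\ \le\ \nu^*+\tfrac13\|y\|_2^2.\tag{3}$$

A randomized algorithm must satisfy (3) with probability at least $3/4$. Solving any relaxation at least as strong as $\mathtt{sdp}_r$, even crudely, matches $\nu_r$.

**Hardness results.** Sparse regression is NP-hard [14] and hard to approximate under various assumptions [9, 13]. Gupte, Vafa and Vaikuntanathan [11] derive its hardness from lattice problems. These results show that efficiently computable bounds are sometimes weak. They do not show that such bounds are weak on instances where $\nu_r$ is strong. The hardness of evaluating $\nu_r$ does not show this either (Example 1), and there is an obstacle to an NP-hardness proof (Remark 1).

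The corresponding question in proof complexity, weak automatability, has been answered negatively for strong proof systems under cryptographic assumptions [3, 12]. The closest work in optimization is that of Del Pia [7], who shows that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems. A Chvátal–Gomory cut directly expresses that an integer linear form takes integer values. A rank-one inequality expresses only that a linear form vanishes when its indicators are off.

**Our contributions.** We show that rank-one inequalities can nevertheless reproduce an integrality argument along a direction unknown to the formulation (Theorem 1). The reduction is deterministic and unconditional. Combined with the hardness of learning with errors (LWE), it has two consequences:

*(i)* For problem (1), no algorithm matches $\nu_r$ in time $2^{\mathrm{poly}(r)}L^{r^{1-\delta}}$ for any $\delta>0$ (Theorem 2). Thus the exponent $r$ of the hierarchy is optimal up to a factor $r^{o(1)}$.

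*(ii)* For problem (2), no polynomial-time algorithm matches the rank-one bound (Theorem 3).

We do not obtain such a result for singleton groups with free signs, the case treated in [4].

The construction has an indicator for each short integer linear form. Turning it off confines the form to a small window of integers, and this confinement is a polynomial equation of low degree. By concentration, an integer point needs few indicators on. On the other hand, any direction of polynomial size is an integer combination of at most $r$ random short forms.

Several ingredients are borrowed. Interpolation on a concentration window is used by Alman and Williams [1], and a related device by Tiegel [17] in lattice-based hardness of learning. Linearizing polynomial multiples of equations is the Nullstellensatz method [6], and Lemma 3 is an explicit case of the grid Nullstellensatz [2]. Enumerating blocks of variables is standard in fine-grained reductions [15], as is masking by a wide uniform variable in cryptography. Proposition 5 restates the analysis of Regev's cryptosystem [16].

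**Outline.** In §2 we relate the rank-one bound to a covering problem. In §3 we encode integer programs as regression problems. In §4 we derive the lower bounds, and §5 concludes.

**Notation.** Let $[m]=\{1,\dots,m\}$, $z(T)=\sum_{g\in T}z_g$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. We set $0/0=0$ and $s/0=\infty$ for $s>0$. For a polynomial $F$, let $F_f$ be the coefficient of the monomial $f$ and let $\|F\|_1=\sum_f|F_f|$; this norm is submultiplicative. Logarithms are natural.

## 2. Rank-one bounds

We recall the relaxation in §2.1, give a way to certify its strength in §2.2, and determine when it vanishes in §2.3.

### 2.1. The level-$r$ bound

Let $Z_k=\{z\in[0,1]^m:z([m])\le k\}$. Following [4, §2.2], with one indicator per group, define

$$\phi_r(z,\beta)=\sup\Big\{\beta^\top R\beta+\sum_{|T|\le r}\frac{\beta^\top A_T\beta}{\min\{1,z(T)\}}\ :\ R+\sum_{|T|\le r}A_T=X^\top X\Big\}.$$

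Here $R\succeq0$, and each $A_T\succeq0$ is zero outside the rows and columns of the groups in $T\subseteq[m]$. The level-$r$ bound is

$$\nu_r=\inf_{z\in Z_k,\ \beta\in\mathbb R^p}\ y^\top y-2y^\top X\beta+\phi_r(z,\beta).$$

It satisfies $0\le\nu_1\le\dots\le\nu_m\le\nu^*\le\|y\|_2^2$. Formulation $\mathtt{sdp}_r$ is its semidefinite representation, which we do not need.

### 2.2. Cuts

Call $T\subseteq[m]$ a *cut* with *witness* $u\in\mathbb R^n$ if $u^\top y=1$ and $X^\top u$ vanishes outside the groups in $T$. Equivalently, $T$ is a cut if $y$ is not in the span of the remaining groups. All random variables in this section take finitely many values.

**Lemma 1.** *Let $(u,w)$ be random, with $u^\top y=1$, $\|u\|_2^2\le C$ and $w\in[0,1]$. Then $R=X^\top(I-\mathbb E[uu^\top]/C)X\succeq0$. Moreover, for every $\beta$, writing $s=u^\top X\beta$,*

$$y^\top y-2y^\top X\beta+\beta^\top R\beta+\frac1C\,\mathbb E\Big[\frac{s_+^2}{w}+s_-^2\Big]\ \ge\ \frac{1-\mathbb E w}{C}.$$

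*Proof.* The first claim follows from $uu^\top\preceq CI$. The left-hand side equals $\|y-X\beta\|_2^2+\frac1C\mathbb E[s_+^2/w-s_+^2]$, and Cauchy–Schwarz gives $\|y-X\beta\|_2^2\ge(1-s)^2/C$. It therefore suffices to check that

$$(1-s)^2+s_+^2/w-s_+^2\ \ge\ 1-w.$$

If $s\le0$, the left side is at least $1$. If $s>0$, it equals $1-2s+s^2/w\ge1-w$. ∎

**Proposition 1.** *Let $T$ be a random cut with witness $u$, where $|T|\le r$ and $\|u\|_2^2\le C$. Then*

$$\nu_r\ \ge\ \frac1C\Big(1-\max_{z\in Z_k}\mathbb E\,z(T)\Big).$$

*In particular, if $\Pr(g\in T)\le\theta$ for every $g$, then $\nu_r\ge(1-k\theta)/C$.*

*Proof.* Fix $z\in Z_k$ and $\beta$. Use the decomposition with $A_S=\frac1C\mathbb E[\mathbf 1_{T=S}\,X^\top uu^\top X]$ and with $R$ as in Lemma 1. For $w=\min\{1,z(T)\}$ it gives $\phi_r(z,\beta)\ge\beta^\top R\beta+\frac1C\mathbb E[s^2/w]$. Since $s^2/w\ge s_+^2/w+s_-^2$, Lemma 1 completes the proof. ∎

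### 2.3. When the bound vanishes

**Proposition 2.** *We have $\nu_r=0$ if and only if the system*

$$z\in Z_k,\qquad z(T)\ge1\quad\text{for all cuts }T\text{ with }|T|\le r\tag{4}$$

*is feasible.*

*Proof.* If (4) is infeasible, the minimax theorem gives a distribution on these cuts with $\max_{z\in Z_k}\mathbb E z(T)<1$. Then $\nu_r>0$ by Proposition 1.

Now let $z$ satisfy (4). The empty set is not a cut, so $y=X\beta$ for some $\beta$. Consider any decomposition, and any $T$ with $|T|\le r$ and $z(T)<1$. As $T$ is not a cut, $y=X\beta'$ for some $\beta'$ vanishing on the groups in $T$. From $0\preceq A_T\preceq X^\top X$ and $X(\beta-\beta')=0$ we get $A_T\beta=A_T\beta'=0$. All other denominators equal one. Hence $\phi_r(z,\beta)=\|X\beta\|_2^2$ and $\nu_r=0$. ∎

**Remark 1.** Our lower bounds concern distinguishing $\nu^*=0$ from $\nu_r>0$. Proposition 2 solves this problem in time $L^{O(r)}$, by rank computations and linear programming. Both alternatives also have polynomial-size certificates for every $r$, since by Helly's theorem $m+1$ cuts suffice to make (4) infeasible. The problem is therefore not NP-hard under many-one reductions unless NP = coNP. This is why we use a cryptographic assumption.

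**Example 1.** Take singleton groups, the model matrix $\mathrm{diag}(X,X)$, the response $(y,y)$, and $k=1$. By Proposition 2, $\nu_r>0$ exactly when the affine space $\{X^\top u:u^\top y=1\}$ contains an $r$-sparse vector. Deciding this is NP-hard when $r$ is part of the input. Yet $\nu^*$ is easy to compute because $k=1$. A bound can thus be hard to evaluate and easy to match.

## 3. Encoding integer programs

We state the reduction in §3.1 and construct it in §3.2. Its two cases are analyzed in §3.3 and §3.4.

### 3.1. Solvable and thin systems

Throughout, $d$ is a sufficiently large integer, and asymptotic notation refers to $d\to\infty$, uniformly in $r$. Let $q\le 2d^3$ be the smallest prime that is at least $d^3$. Put

$$a=\lceil d^{1/20}\rceil,\qquad \mathcal D=\{-a,\dots,a\},\qquad B=|\mathcal D|=2a+1.$$

A *system of size $d$* is a linear system $Mx=t$ with $N=100d$ variables, at most $N$ equations, and integer data of absolute value at most $d^5$. It is *solvable* if it has a solution in $\mathcal D^N$. It is *thin* if there are integer vectors $v,c,e$ with

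$$M^\top v=qc+e,\qquad v^\top t=\lfloor q/2\rfloor,\qquad \|v\|_\infty,\|c\|_\infty\le d^5,\qquad\|e\|_\infty\le d.\tag{5}$$

In a thin system, every real solution in $[-a,a]^N$ has $c^\top x=1/2+o(1)$, so none is integral. The reduction is not given $v$, $c$ or $e$.

**Theorem 1.** *Let $320\le r\le d^{1/4}$. A system of size $d$ can be transformed, deterministically and in time $2^{O((d/r)\log d)}$, into an instance of (1) with integer data and $\|y\|_2=1$ such that*

1. *if the system is solvable, then $\nu^*=0$;*
2. *if the system is thin, then $\nu_r\ge1-2/d$.*

*The group sizes and the absolute values of the entries of $X$ are at most $p^{o(1)}$.*

### 3.2. The regression instance

Let $J=\lfloor r/320\rfloor$ and $\ell=\lceil N/J\rceil$. After adding fewer than $J$ zero columns to $M$, we may assume $N=J\ell\le101d$. Split $x$ into blocks $x_1,\dots,x_J$ of length $\ell$. Define

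$$D=\lceil a^2\sqrt\ell\,\log d\rceil,\qquad\Delta=2rD+1,\qquad\omega(s)=\prod_{i=-D}^{D}(s-i).$$

We have $\ell=\Theta(d/r)$ and $\ell\ge d^{3/4}$. Also $\Delta=O(d^{0.1}\sqrt{dr}\log d)=O(d^{0.725}\log d)$. Consequently,

$$d^{O(\Delta)}=2^{o(\ell)}.\tag{6}$$

Let $\mathcal M_i$ be the set of monomials in $x$ of degree at most $i$, and let $\Delta'=\Delta-2D-1$. The coefficient vector $\beta=(\mu,\gamma)$ consists of the following groups:

- one *base group*, with variables $\mu_f$ for $f\in\mathcal M_\Delta$;
- for each $j\in[J]$ and $\varepsilon\in\mathcal D^\ell$, a group $(j,\varepsilon)$, with variables $\gamma_{j,\varepsilon,f}$ for $f\in\mathcal M_{\Delta'}$.

For a polynomial $F$ of degree at most $\Delta$, write $\mu(F)=\sum_fF_f\,\mu_f$. Let $W=2^\ell$, and let $M_i$ be row $i$ of $M$. The rows of $X$ and the entries of $y$ are the left and right sides of

$$\mu(1)=1,\tag{7a}$$

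$$W\,\mu\big(f\cdot(M_ix-t_i)\big)=0\qquad\text{for all }i\text{ and }f\in\mathcal M_{\Delta-1},\tag{7b}$$

$$W\,\big[\mu\big(f\cdot\omega(\varepsilon^\top x_j)\big)-\gamma_{j,\varepsilon,f}\big]=0\qquad\text{for all }j,\ \varepsilon\text{ and }f\in\mathcal M_{\Delta'}.\tag{7c}$$

The sparsity parameter is $k=1+\lfloor JB^\ell/d^2\rfloor$.

By (6), each group has at most $(N+1)^\Delta=2^{o(\ell)}$ variables. Hence $p\ge B^\ell$ and $n,p\le B^\ell2^{o(\ell)}$. For $|i|\le D$ we have

$$\|\varepsilon^\top x_j-i\|_1\le a\ell+D\le d^2,\tag{8}$$

so the entries of $X$ have absolute value at most $W2^{o(\ell)}=p^{o(1)}$. The instance is computed by multiplying polynomials, in time $B^{O(\ell)}=2^{O((d/r)\log d)}$.

### 3.3. Solvable case

**Proposition 3.** *If the system is solvable, then $\nu^*=0$.*

*Proof.* Let $\bar x\in\mathcal D^N$ be a solution. Setting $\mu_f=f(\bar x)$ and $\gamma_{j,\varepsilon,f}=f(\bar x)\,\omega(\varepsilon^\top\bar x_j)$ satisfies (7). Since $\varepsilon^\top\bar x_j$ is an integer, group $(j,\varepsilon)$ vanishes whenever $|\varepsilon^\top\bar x_j|\le D$.

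For $\varepsilon$ uniform in $\mathcal D^\ell$, the value $\varepsilon^\top\bar x_j$ is a sum of $\ell$ independent centered terms in $[-a^2,a^2]$. Hoeffding's inequality gives

$$\Pr\big(|\varepsilon^\top\bar x_j|>D\big)\le2\exp\Big(-\frac{D^2}{2\ell a^4}\Big)\le2\exp\Big(-\frac{(\log d)^2}{2}\Big)\le\frac1{d^2}.$$

Thus at most $\lfloor JB^\ell/d^2\rfloor$ groups besides the base group are nonzero. ∎

### 3.4. Thin case

We first write an arbitrary integer vector in terms of short vectors, each of which is well spread.

**Lemma 2.** *Let $\zeta\in\mathbb Z^N$, and let $\Lambda$ be a positive integer with $B^\Lambda\ge2N\|\zeta\|_\infty$. There are random vectors $\xi_i,\xi_i'\in\mathcal D^N$, $0\le i<\Lambda$, such that*

$$\zeta=\sum_{i<\Lambda}B^i(\xi_i'-\xi_i),$$

*and each block of each of these vectors takes any given value with probability at most $2B^{-\ell}$.*

*Proof.* Balanced base-$B$ expansion is a bijection between $(\mathcal D^N)^\Lambda$ and the box

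$$K=\{\rho\in\mathbb Z^N:\|\rho\|_\infty\le(B^\Lambda-1)/2\}.$$

The set $K\cap(K-\zeta)$ has at least $(1-N\|\zeta\|_\infty B^{-\Lambda})|K|\ge|K|/2$ points. Draw $\rho$ uniformly from it, and let $\xi_i$ and $\xi_i'$ be the digit vectors of $\rho$ and $\rho+\zeta$.

The law of each of $\rho$ and $\rho+\zeta$ is at most twice the uniform law on $K$. Under the uniform law, every block of every digit vector is uniform on $\mathcal D^\ell$. ∎

The next lemma turns infeasibility on a grid into a polynomial identity. For integers $|i|\le D$, let

$$P_i(s)=\prod_{|j|\le D,\ j\ne i}\frac{s-j}{i-j}$$

be the Lagrange polynomial at $i$.

**Lemma 3.** *Let $\Psi(s)=\psi_0+\sum_{h=1}^H\psi_hs_h$ have no zero in $\Gamma=\{-D,\dots,D\}^H$. Then*

$$1=\Psi(s)\,Q(s)+\sum_{h=1}^H\omega(s_h)\,R_h(s),$$

*where*

$$Q=\sum_{i\in\Gamma}\frac{\prod_hP_{i_h}(s_h)}{\Psi(i)},\qquad R_h=-\psi_h\sum_{i\in\Gamma}\frac{\prod_{h'\ne h}P_{i_{h'}}(s_{h'})}{\Psi(i)\,\omega'(i_h)}.$$

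*Proof.* Multiply term $i$ of $Q$ by $\Psi(s)=\Psi(i)+\sum_h\psi_h(s_h-i_h)$. The contributions of $\Psi(i)$ add up to $\sum_i\prod_hP_{i_h}(s_h)=1$. Since $(s_h-i_h)P_{i_h}(s_h)=\omega(s_h)/\omega'(i_h)$, the remaining contributions add up to $-\sum_h\omega(s_h)R_h(s)$. ∎

**Proposition 4.** *If the system is thin, there is a random cut $T$ with witness $u$ such that*

$$|T|\le r,\qquad\|u\|_2^2\le1+\frac1d,\qquad\Pr(g\in T)\le\frac1{dk}\ \text{ for every group }g.$$

*Proof.* Let $v,c,e$ satisfy (5).

• *Random forms.* Since $B\ge2d^{1/20}$, Lemma 2 applies to $c$ with $\Lambda=120$ and to $e$ with $\Lambda=40$. This produces $320$ digit vectors. Their blocks define $H=320J\le r$ linear forms $\lambda_h(x)=\varepsilon_h^\top x_{j_h}$. For a partition $[H]=I_c\cup I_e$ and weights $\pi_h$ of the form $\pm B^i$, we have

$$c^\top x=\sum_{h\in I_c}\pi_h\lambda_h(x),\qquad e^\top x=\sum_{h\in I_e}\pi_h\lambda_h(x).$$

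Here $|\pi_h|\le B^{119}$ on $I_c$, and $|\pi_h|\le B^{39}$ on $I_e$.

Let $T=\{(j_h,\varepsilon_h):h\in[H]\}$. The base group never belongs to $T$. Any other group belongs to $T$ with probability at most $\theta=640B^{-\ell}$, and

$$k\theta\le640B^{-\ell}+640J/d^2\le1/d.$$

It remains to construct a witness for each outcome.

• *A polynomial identity.* Define

$$\Psi(s)=q\sum_{h\in I_c}\pi_hs_h+\sum_{h\in I_e}\pi_hs_h-\lfloor q/2\rfloor.$$

By (5), $\Psi(\lambda(x))=v^\top(Mx-t)$. For $s\in\Gamma$, the sum over $I_e$ has absolute value at most $rDB^{39}=O(d^{2.7})<q/4$. Hence $\Psi(s)$ is an integer not divisible by $q$, and $|\Psi(s)|\ge1$.

Apply Lemma 3 and substitute $s=\lambda(x)$. With $\tilde Q=Q\circ\lambda$ and $\tilde R_h=R_h\circ\lambda$, we obtain

$$1=\sum_iv_i\,\tilde Q\cdot(M_ix-t_i)+\sum_h\tilde R_h\cdot\omega(\varepsilon_h^\top x_{j_h}).\tag{9}$$

The degrees satisfy $\deg\tilde Q\le2DH\le\Delta-1$ and $\deg\tilde R_h\le2D(H-1)\le\Delta'$.

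All denominators in Lemma 3, including those in the $P_i$, are nonzero integers. Moreover, $|\Gamma|=(2D+1)^H$ and $|\psi_h|\le d^{O(1)}$. By (8) and (6),

$$\|\tilde Q\|_1,\ \|\tilde R_h\|_1\ \le\ d^{O(1)}(2D+1)^Hd^{4DH}=2^{o(\ell)}.\tag{10}$$

• *The witness.* Define $u$ by the following entries:

- $1$ in row (7a);
- $-v_i\tilde Q_f/W$ in row $(i,f)$ of (7b);
- $-\frac1W\sum_{h:(j_h,\varepsilon_h)=(j,\varepsilon)}(\tilde R_h)_f$ in row $(j,\varepsilon,f)$ of (7c).

Then $u^\top y=1$. By (9), the terms in $\mu$ cancel from $u^\top X\beta$, which leaves

$$u^\top X\beta=\sum_h\sum_f(\tilde R_h)_f\,\gamma_{j_h,\varepsilon_h,f}.$$

Thus $T$ is a cut with witness $u$. Finally, (10) gives $\|u\|_2^2\le1+2^{o(\ell)}/W^2\le1+1/d$. ∎

*Proof of Theorem 1.* The size bounds were shown in §3.2, and the first statement is Proposition 3. For a thin system, Propositions 1 and 4 give $\nu_r\ge(1-1/d)/(1+1/d)\ge1-2/d$. ∎

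**Remark 2.** The construction tolerates ridge regularization. Append the rows $p^{-1}I$ to $X$, with response zero. The condition number of $X^\top X$ becomes $p^{O(1)}$. The witnesses, padded with zeros, remain valid. The solution in Proposition 3 has entries of size $2^{o(\ell)}$, so its objective value becomes at most $p^{-1+o(1)}$. The gap therefore persists.

## 4. Lower bounds

We connect thin systems to LWE in §4.1. We then treat problem (1) in §4.2 and problem (2) in §4.3.

### 4.1. Learning with errors

In the problem $\mathrm{LWE}_d$, the input is a uniform matrix $A\in\mathbb Z_q^{d\times61d}$ and a vector $b\in\mathbb Z_q^{61d}$. In the *uniform case*, $b$ is uniform and independent of $A$. In the *planted case*, $b=A^\top s+e\bmod q$, where $s$ is uniform and the entries of $e$ are independent rounded centered Gaussians of standard deviation $2\sqrt d$. An algorithm solves the problem if it identifies each case with probability at least $2/3$.

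**Assumption 1.** For every $\delta>0$, no randomized algorithm solves $\mathrm{LWE}_d$ in time $2^{O(d^{1-\delta})}$.

These parameters are covered by Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors [16]. Recent algorithms for small errors, with running time $2^{O(d/\log\log d)}$ (see [10]), are consistent with the assumption.

**Proposition 5.** *An input of $\mathrm{LWE}_d$ can be transformed in polynomial time into a system of size $d$. With probability $1-o(1)$, the system is solvable in the uniform case and thin in the planted case.*

*Proof.* Let $\bar A$ be $A$ with the additional row $b^\top$, with entries in $\{0,\dots,q-1\}$. Let $t=(0,\dots,0,\lfloor q/2\rfloor)$. Consider the system

$$\bar A\xi-q\sum_{i=0}^{21}B^iw_i=t$$

in the variables $\xi\in\mathbb R^{61d}$ and $w_0,\dots,w_{21}\in\mathbb R^{d+1}$, padded to $100d$ variables. Its data are bounded by $qB^{21}\le d^5$.

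• *Uniform case.* There are $B^{61d-1}$ vectors $\xi\in\mathcal D^{61d}$ with first entry $1$, and any two are linearly independent modulo $q$. Their images $\bar A\xi\bmod q$ are therefore uniform and pairwise independent. By Chebyshev's inequality, the probability that no image equals $t$ is at most

$$\frac{q^{d+1}}{B^{61d-1}}\le\frac{(2d^3)^{d+1}}{(2d^{1/20})^{61d-1}}=o(1).$$

If $\bar A\xi\equiv t\pmod q$, the integer vector $(\bar A\xi-t)/q$ has entries bounded by $61da+1\le(B^{22}-1)/2$. Its balanced digits supply $w_0,\dots,w_{21}$.

• *Planted case.* With probability $1-o(1)$ we have $\|e\|_\infty\le d$. Take $v=(-s,1)$, where $s\in\{0,\dots,q-1\}^d$. Then $v^\top t=\lfloor q/2\rfloor$, and $\bar A^\top v=qc_0+e$ for an integer vector $c_0$ with $\|c_0\|_\infty\le dq+2\le d^5$. On the variables $w_i$, the vector $M^\top v$ equals $q(-B^iv)$, and $\|B^iv\|_\infty\le d^5$. Hence (5) holds. ∎

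### 4.2. Grouped coefficients

**Theorem 2.** *Let $\kappa\ge1$ and $f(r)\ge1$. Suppose that an algorithm, given $r$ and an instance of (1) of length $L$, matches $\nu_r$ in time $2^{r^\kappa}L^{f(r)}$. Then for all $320\le r\le d^{1/4}$, the problem $\mathrm{LWE}_d$ can be solved in time*

$$2^{\,r^\kappa+O\left(\frac{f(r)}r\,d\log d\right)}.\tag{11}$$

*In particular, Assumption 1 rules out $f(r)=O(r^{1-\delta})$ for every $\delta>0$. If $\mathrm{LWE}_d$ cannot be solved in time $2^{o(d)}$, then $f(r)=o(r/\log r)$ is ruled out as well.*

*Proof.* Apply Proposition 5 and Theorem 1, and run the algorithm on the resulting instance, whose length is $2^{O((d/r)\log d)}$. With probability at least $3/4-o(1)$, inequality (3) gives $\hat\nu\le1/3$ in the uniform case and $\hat\nu\ge2/3-2/d$ in the planted case. Comparing $\hat\nu$ with $1/2$ solves $\mathrm{LWE}_d$ within time (11).

Now take $r=\lfloor d^\eta\rfloor$ with $\eta=\min\{1/4,1/(2\kappa)\}$. If $f(r)=O(r^{1-\delta})$, the exponent in (11) is $O(\sqrt d+d^{1-\eta\delta}\log d)$. If $f(r)=o(r/\log r)$, it is $o(d)$. ∎

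An algorithm that matches the full rank-one bound $\nu_m$ matches every level. Taking $r=\lfloor d^{1/4}\rfloor$, a polynomial-time algorithm of this kind would solve $\mathrm{LWE}_d$ in time $2^{O(d^{3/4}\log d)}$.

### 4.3. Nonnegative coefficients

In problem (2), each coefficient has its own indicator. For $\alpha\in\mathbb R^p$, let $T_\alpha=\{i:\alpha_i>0\}$ and

$$\chi_\alpha(z,\beta)=\frac{(\alpha^\top\beta)_+^2}{\min\{1,z(T_\alpha)\}}+(\alpha^\top\beta)_-^2.$$

This function is closed and convex. It equals $(\alpha^\top\beta)^2$ at feasible mixed-integer points, where $\alpha^\top\beta>0$ forces $z(T_\alpha)\ge1$. Define

$$\nu_+=\inf_{z\in Z_k,\ \beta\ge0}\ y^\top y-2y^\top X\beta+\sup\Big\{\beta^\top R\beta+\sum_h\chi_{\alpha_h}(z,\beta)\Big\},$$

where the supremum is over finite decompositions $X^\top X=R+\sum_h\alpha_h\alpha_h^\top$ with $R\succeq0$. Matching $\nu_+$ is defined by (3), with $\nu_+$ and $\nu_+^*$ in place of $\nu_r$ and $\nu^*$. The ideal rank-one formulation of [5] gives a bound at least as large as $\nu_+$, so the next theorem applies to it too.

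**Theorem 3.** *If a polynomial-time algorithm matches $\nu_+$, then $\mathrm{LWE}_d$ can be solved in time $2^{O(d^{3/4}\log d)}$.*

*Proof.* Take the instance $(X,y,k)$ of Theorem 1 with $r=\lfloor d^{1/4}\rfloor$. Let $\sigma$ be its largest group size, and let $U=\lceil2\|X\|_F\rceil$. Form an instance of (2) with sparsity parameter $2\sigma k$. Its variables are $\beta^+,\beta^-\in\mathbb R^p_+$ and $\tau_{g,i}\ge0$ for $g\in[m]$, $i\in[\sigma]$. Its rows and responses are given by

$$X(\beta^+-\beta^-)=y,\qquad dU\Big(\tau_{g,i}-\sum_{j\in G_g}(\beta_j^++\beta_j^-)\Big)=0\quad\text{for all }g,i.$$

If the system is solvable, split the solution of Proposition 3 into its positive and negative parts. Each nonzero group accounts for at most $2\sigma$ nonzero variables, so $\nu_+^*=0$.

If the system is thin, draw $(T,u)$ from Proposition 4, and independently draw $i$ uniformly from $[\sigma]$. Extend $u$ by the entry $1/d$ in the new rows $(g,i)$ with $g\in T$, and by zeros elsewhere. The extended vector has inner product $1$ with the response, and squared norm at most $1+1/d+r/d^2\le C:=1+2/d$.

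Let $\alpha$ be the corresponding combination of the rows. For $g\in T$ and $j\in G_g$, its coefficient on $\beta_j^\pm$ is $\pm(X^\top u)_j-U\le0$. Its coefficients on all other $\beta_j^\pm$ are zero. Hence $T_\alpha$ consists of the variables $\tau_{g,i}$ with $g\in T$, and each variable lies in $T_\alpha$ with probability at most $1/(\sigma dk)$. It follows that $\mathbb E\,z(T_\alpha)\le2/d$ for every feasible $z$.

Use one rank-one term per outcome, scaling $\alpha$ by $\sqrt{\Pr(\text{outcome})/C}$. Lemma 1 with $w=\min\{1,z(T_\alpha)\}$ gives

$$\nu_+\ge\frac{1-2/d}{1+2/d}.$$

The instance has length $2^{O(d^{3/4}\log d)}$, and we conclude as in Theorem 2. ∎

## 5. Conclusions

Under Assumption 1, the cost of the rank-one hierarchy for grouped regression belongs to the strength of its bounds, and no reformulation can remove it. Any algorithm that matches level $r$ needs an exponent $r^{1-o(1)}$. With sign constraints, the rank-one bound cannot be matched in polynomial time even without groups.

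The argument does not cover singleton groups with free signs. Giving every variable in (7) its own indicator multiplies the estimate $k\theta$ by the group size, and Proposition 1 then yields nothing. Whether a polynomial-time algorithm can match the full rank-one bound in that case remains open.

## References

1. J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.
2. N. Alon. Combinatorial Nullstellensatz. *Combin. Probab. Comput.* 8, 1999.
3. N. Arteche, G. Carenini and M. Gray. Quantum automating $\mathbf{TC}^0$-Frege is LWE-hard. arXiv:2402.10351.
4. A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. arXiv:1901.10334.
5. A. Atamtürk and A. Gómez. Supermodularity and valid inequalities for quadratic optimization with indicators. arXiv:2012.14633.
6. P. Beame, R. Impagliazzo, J. Krajíček, T. Pitassi and P. Pudlák. Lower bounds on Hilbert's Nullstellensatz and propositional proofs. *Proc. London Math. Soc.* 73, 1996.
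7. A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911.
8. H. Dong, K. Chen and J. Linderoth. Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.
9. D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
10. Y. Gao, X. Han and H. Hu. Provable subexponential algorithms for NIST third-round lattice families. arXiv:2610.11254.
11. A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.
12. J. Krajíček and P. Pudlák. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Inform. and Comput.* 140, 1998.
13. H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
14. B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 1995.
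15. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
16. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.
17. S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
18. L. Wei, A. Gómez and S. Küçükyavuz. Ideal formulations for constrained convex optimization problems with indicator variables. arXiv:2007.00107.
19. M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 2006.
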